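\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Why Attention Learns Bounded Key--Query Similarity:\\
Training Dynamics and Transformer Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent theory of KV-cache compression is built around two measured properties
of trained transformers: key/query cosine similarities are small, and the mean
key often points away from the mean query. Chen, Feng, Indyk, Kapralov,
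Kochetkova and Prokhorov asked when training provably produces this geometry.
We prove that it does for a softmax head trained with weight decay on a recall
task whose answer is often absent from the context. For context length $n$ and
any head dimension $d=\omega(\log n)$, gradient flow from almost every
initialization creates an attention sink and asymptotically opposite mean keys
and queries. For Gaussian tokens whose relevance is spread over many features,
we compute the interval containing all the cosine similarities. It always lies
in the uniform sampling regime of Chen et al., and the trained head reproduces
their worst-case instance. The proof rests on two general theorems. First, at a
stationary point of a network of any depth, under any loss, a sink forces
anisotropy in a head with whitened inputs. Second, on arbitrary sub-Gaussian
data, every local minimum of our objective nearly matches the best head of
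unlimited dimension with norms $O(\sqrt{\log n})$ once $d=\omega(\log n)$. This
threshold is sharp.
\end{abstract}

\section{Introduction}

A language model keeps one key and one value for every token it has read, and
for long contexts this Key-Value (KV) cache dominates the cost of generation.
A query $q\in\R^d$ uses the cache by averaging the values with the weights
\begin{equation}\label{eq:attention}
 p_j=\frac{e^{\ip{q}{k_j}}}{\sum_i e^{\ip{q}{k_i}}}.
\end{equation}
We absorb the usual factor $1/\sqrt d$ into the keys and queries. If these have
norms $r_k$ and $r_q$, then in the worst case about $e^{R^2}$ tokens must be
retained, where $R^2=r_kr_q$ \cite{LAK,CFI1}.

Chen et al.\ \cite{CFI2} refined this bound using the geometry of trained
models. When all key/query cosines lie in $[a,b]$ and $d=\omega(\log n)$, they
showed that the right exponent is $\min\{b-a,(1+b)/2\}R^2$. Uniform sampling
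attains it if $a<0<b$ and $b-2a\le1$, which they call the \emph{uniform sampling
regime}. Their measurements and earlier ones \cite{Godey,Gu,Saap} show three
things.
\begin{enumerate}
\item Cosines are small for all keys except the first one, the
 \emph{attention sink}.
\item The mean key and the mean query point in roughly opposite directions.
 Their cosine is between $-0.58$ and $-0.73$ in the reported layers of
 Llama~3.1 and Ministral~3, though it is near zero in Qwen3.
\item The measured pairs $(a,b)$ are in or near the uniform sampling regime, and
 real keys and queries resemble the hard instance of \cite{CFI2}.
\end{enumerate}
The first open problem of \cite{CFI2} asks for assumptions on the data and the
training dynamics under which the first two properties provably arise.

There are several obstacles. Adding one vector to all keys does not change
\eqref{eq:attention}, so the prediction loss alone cannot determine the mean
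key. Training rewards similarity between a query and its relevant key, which
suggests large cosines. Finally, the objective is not convex. The standard
results that exclude bad local minima need a factorization wider than the rank
of the solution, whereas $d$ is much smaller than the model width.

\subsection{Our results}

We answer the question under the following assumption.
\begin{center}
$(\star)$ The head must find a relevant token when there is one, and must ignore
the context when there is none.
\end{center}

We first fix the model. An \emph{ordinary} token with content $y\in\R^D$ enters
the head as $(1,0,y)\in\R^{D+2}$. The initial token enters as $(0,\sigma,0)$,
for a constant $\sigma>0$. An input $h$ has query $W_Qh$ and key $W_Kh$, where
both matrices in $W=(W_Q,W_K)$ are $d\times(D+2)$ and are trained. The key of
the initial token is $k_0$ and its attention weight is $p_0$. Contents are
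centered, so the mean query and mean key are $\bar q=W_Qe_1$ and
$\bar k=W_Ke_1$. Logarithms are natural, $n$ is sufficiently large, and
\[
 \ell=\log n,\qquad \beta=\frac1{1+\sigma^2}.
\]

\begin{definition}[Recall tasks]\label{def:task}
A \emph{recall task} is a distribution of contents
$x,y_*,y_1,\dots,y_n\in\R^D$. Each is centered, $O(1)$-sub-Gaussian and has
identity covariance, and the \emph{background} $(y_1,\dots,y_n)$ is independent
of $(x,y_*)$. The query has content $x$. The context consists of the initial
token and the background. Independently with probability $1/4$, the
\emph{relevant} token $y_*$ is added to the context and is the target $t$.
Otherwise the target is the initial token.

The task is \emph{Gaussian} if each content is standard Gaussian and the
background tokens are independent. The coupling of $x$ and $y_*$ may be
arbitrary.

The task is \emph{$\rho$-diffuse} if $\|\E xy_*^\top\|_{\rm op}\le\rho$ and there
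are $U_x,U_y\in\R^{r\times D}$ with orthonormal rows and $r=\omega(\log n)$ such
that $\E\,|\ip{U_xx}{U_yy_*}/r-\rho|=o(1)$.
\end{definition}

In a diffuse task, relevance is spread over many features, which the learner
does not know. For example, the contents may be uniform in $\{\pm1\}^D$, with
$y_*$ a $\rho$-correlated copy of $x$ on $r$ hidden coordinates and independent
of $x$ elsewhere. The training objective is
\begin{equation}\label{eq:objective}
 F(W)=L(W_Q^\top W_K)+\frac\lambda2\|W\|_F^2,\qquad L=-\E\log p_t,\qquad
 \|W\|_F^2=\|W_Q\|_F^2+\|W_K\|_F^2.
\end{equation}
If each token has its own one-hot label as its value, then $L$ is the
cross-entropy of the attention output. We write $k_*$ for the relevant key and
$p_*$ for its weight when it is present. From now on $r_q^2=\E\|q\|^2$,
$r_k^2=\E\|k_1\|^2$ and $R^2=r_qr_k$.

\begin{theorem}\label{thm:main}
Fix $\sigma>0$ and $\lambda\in(0,1/16]$, and let $d=\omega(\log n)$. Draw
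$N\ge(nD)^{c_0}$ examples of a recall task, where $c_0$ is an absolute constant.
Run gradient flow on the empirical version of \eqref{eq:objective} from any
random initialization that has a density. The flow converges almost surely.
With probability $1-o(1)$, its limit behaves as follows on a fresh example.
\begin{enumerate}
\item\label{it:any} \emph{Every task.} We have
 $\E p_0\ge3/4-\lambda-o(1)$. If the task is Gaussian, then
 \[ \cos(\bar q,\bar k)\le-1+O(\ell^{-1/2}). \]
\item\label{it:diffuse} \emph{Diffuse tasks.} Suppose the task is $\rho$-diffuse
 for a constant $\rho\in[16\lambda,1]$. Then
 $\E p_*\ge1-4\lambda/\rho-o(1)$, $\cos(\bar q,\bar k)=-1+o(1)$, and
 \[
  r_q^2=(\beta^{1/2}+\rho^{-1}\pm o(1))\,\ell,\qquad
  r_k^2=(\beta^{3/2}+\rho^{-1}\pm o(1))\,\ell.
 \]
 For $J$ uniform in $[n]$, the ratios $\ip q{k_J}/R^2$ and $\ip q{k_*}/R^2$
 converge in $L^1$ to
 \begin{equation}\label{eq:ab}
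  a=-\frac{\beta}{\Lambda}\quad\text{and}\quad b=\frac{1-\beta}{\Lambda},
  \qquad\text{where }
  \Lambda=\sqrt{(\beta^{1/2}+\rho^{-1})(\beta^{3/2}+\rho^{-1})}.
 \end{equation}
\item\label{it:all} \emph{Diffuse Gaussian tasks.} Suppose in addition that the
 task is Gaussian. With probability $1-o(1)$, we have $\|q\|=(1\pm o(1))r_q$ and
 $\ip q{k_j}=(a\pm o(1))R^2$ for every $j\in[n]$. All ordinary keys have norm at
 least $(1-o(1))r_k$, while $k_*$ and all but $o(n)$ of the others have norm at
 most $(1+o(1))r_k$. In particular,
 \[
  a-o(1)\le\cos(q,k)\le b+o(1)\qquad\text{for every key $k$ other than the sink,}
 \]
 and both endpoints are approached.
\end{enumerate}
\end{theorem}

The limiting constants do not depend on $\lambda$, $d$, $D$ or the
initialization, and they account for all three observations. Since
$b-a=1/\Lambda\le\rho$, the cosines are small whenever individual features are
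weak evidence of relevance. The sink is the exception: its cosine with the query
is $\Theta(\sqrt\rho)$ and its norm is only $\Theta(\sqrt\rho)\,r_k$
(Appendix~\ref{app:lower}). Cauchy--Schwarz gives $\Lambda>\beta+\rho^{-1}$, so
\[
 a<0<b\qquad\text{and}\qquad b-2a=(1+\beta)/\Lambda<1.
\]
Thus training always ends in the uniform sampling regime. As an illustration,
$\sigma=1$ and $\rho=1/2$ give $[a,b]\approx[-0.2,0.2]$. For $n=8192$ and
$d=128$, the formulas give norms of about $16$ in the usual scaling; the norms
reported in \cite{CFI2} are $15$--$20$.

The trained head also realizes the hard instance of \cite{CFI2}. In the setting
of Item~\ref{it:all}, take $n+1$ independent Gaussian tokens, and for each token
$i$ draw a query $q_i$ for which it is the relevant one. By Markov's inequality,
after discarding $o(n)$ indices, $\cos(q_i,k_j)$ is $b\pm o(1)$ for $i=j$ and
$a\pm o(1)$ for $i\ne j$. This is the pattern of their construction, including
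the opposite shifts of keys and queries. Their space bound, here
$e^{(b-a)R^2}=n^{1\pm o(1)}$, is attained. Indeed, on average at least
$(1/2-o(1))n$ tokens receive weight at least $1/2$ from their own query. With
one-hot values, an eviction policy that has error below $1/2$ with probability
$2/3$ on each query must keep each such token with probability $2/3$.

Two ingredients of the proof apply well beyond recall tasks.
Theorem~\ref{thm:stationary} derives anisotropy and small cosines from the
behavior of a head, in a network of any depth trained with any loss.
Theorem~\ref{thm:landscape} shows that \eqref{eq:objective} has no bad local
minima in very small head dimension, for any data set with bounded moments.

All our results concern the input model above. They do not cover rotary
embeddings, query/key normalization or adaptive optimizers, and we do not bound
the time to convergence.

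\subsection{Related work}

\paragraph{Related work on anisotropy and attention sinks.}
Godey et al.\ \cite{Godey} documented the drift of mean keys and queries during
training. Sinks were identified in \cite{Xiao}. Gu et al.\ \cite{Gu} observed
that the sink key is short and well aligned with queries, and that weight decay
encourages sinks. The view of a sink as a way of switching a head off is
developed in \cite{Guo}, and Ran-Milo \cite{RanMilo} proved that tasks with a
default output force one. Assumption $(\star)$ comes from this line of work.
Other analyses of training show that softmax weights polarize \cite{Varre} or
approach a max-margin solution \cite{Tarzanagh}. To our knowledge, none derives
the cosine interval or the angle between the means.

\paragraph{Related work on embedding geometry.}
Word and context vectors point in opposite directions in skip-gram with negative
sampling \cite{Mimno}, whose optimal scores are shifted down by the logarithm of
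the number of negatives \cite{Levy}. Our shift by $\log n$ has the same origin.
The identities of Lemma~\ref{lem:balance} are instances of known consequences of
symmetry and weight decay \cite{Kunin,Kobayashi}. The role of logits of order
$\log n$ is studied in \cite{CLPR}.

\paragraph{Related work on low-rank optimization.}
Table~\ref{tab:related} compares guarantees for local minima. Our proof of
Theorem~\ref{thm:landscape} follows Mei et al.\ \cite{Mei} in averaging the
second-order condition over perturbations built from a high-dimensional
competitor. To treat softmax, we bound the weights at stationary points by the
attention entropy and perturb only the least used directions of the head.

\begin{table}[ht]
\centering\small
\caption{Guarantees for local minima of factorizations of width $d$.}
\label{tab:related}
\begin{tabular}{llll}
\toprule
Reference & Objective & Requirement & Guarantee\\
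\midrule
\cite{Bach} & convex loss, factored penalty & rank-deficient solution & optimal\\
\cite{Zhu} & cross-entropy, free features & $d>$ number of classes & optimal\\
\cite{Mei} & linear, over unit vectors & $d\ge2$ & relative gap $O(1/d)$\\
\midrule
\textbf{This work} & softmax, sub-Gaussian inputs & $d\ge\log n$
 & gap $O(R_*^2\log n/(\lambda d))$ to heads of radius $R_*$\\
\bottomrule
\end{tabular}
\end{table}

\section{Stationary heads in any network}\label{sec:stationary}

In this section the head may sit anywhere in a larger network. We assume only
that its inputs have the form above and that the initial token attends only to
itself. The loss $L$ is any differentiable function of the head's attention
weights, and $\lambda>0$ and $d$ are arbitrary. The head is \emph{stationary} if
the gradient of $L+\frac\lambda2\|W\|_F^2$ with respect to $W$ vanishes.

We say that the head \emph{has a sink} if $\Pr[p_0\ge n^{-1/4}]\ge2/3$ when the
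query and $n$ background tokens have independent standard Gaussian contents. It
\emph{retrieves} $y_*$ if $\Pr[p_*\ge n^{-1/4}]\ge2/3$ when $y_*$ is added to
such a context.

\begin{theorem}[Sinks force anisotropy]\label{thm:stationary}
A stationary head has the following properties. The implicit constants depend
only on $\sigma$.
\begin{enumerate}
\item\label{it:moment} Let $q$ and $k$ have independent centered contents with
 identity covariance, and let $z=\ip q{k-k_0}$. If $\E z<0$, then
 \[
  \cos(\bar q,\bar k)\le-\Bigl(1+\frac{\Var z}{\beta(\E z)^2}\Bigr)^{-1/2}.
 \]
\item\label{it:sink} If the head has a sink, then
 $\cos(\bar q,\bar k)\le-1+O(\ell^{-1/2})$.
\item\label{it:small} Suppose the head has a sink and retrieves $y_*$, where
 $(x,y_*)$ is jointly Gaussian with standard marginals and
 $\|\E xy_*^\top\|_{\rm op}\le\rho$. With probability at least $0.99$, all $n+1$
 ordinary keys satisfy $|\cos(q,k)|=O(\rho)$.
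\end{enumerate}
\end{theorem}

The loss is indifferent to certain changes of the weights, and weight decay
chooses among them.

\begin{lemma}[Balance]\label{lem:balance}
A stationary head satisfies $W_QW_Q^\top=W_KW_K^\top$, $W_Qe_2=0$ and
$k_0=-\sigma^2\bar k$. If the contexts have no initial token, then $\bar k=0$.
\end{lemma}

\begin{proof}
Put $M=W_Q^\top W_K$ and $G=-\nabla L(M)$. Stationarity says
\begin{equation}\label{eq:stationary}
 \lambda W_Q=W_KG^\top,\qquad \lambda W_K=W_QG.
\end{equation}
Hence $\lambda W_QW_Q^\top=W_KG^\top W_Q^\top=\lambda W_KW_K^\top$. The second row
of $M$ affects no attention weight, so $G^\top e_2=0$ and $W_Qe_2=0$. The vector
$g=(\sigma,1,0)$ has the same inner product with every input. Adding multiples of
$g^\top$ to the rows of $M$ therefore changes no attention weight. Thus $Gg=0$
and $W_Kg=0$, which reads $k_0=-\sigma^2\bar k$. Without an initial token, the
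same argument applies to $g=e_1$.
\end{proof}

In particular, the initial token is necessary for anisotropy in this model. We
now introduce coordinates that are used throughout. Write $q=\bar q+B_Qx$ and
$k=\bar k+B_Ky$, and put $w=\bar k/\sqrt\beta$. By Lemma~\ref{lem:balance},
\begin{equation}\label{eq:S}
 S:=\bar q\bar q^\top+B_QB_Q^\top=ww^\top+B_KB_K^\top,\qquad
 T:=\tr S=\tfrac12\|W\|_F^2.
\end{equation}
Define
\[
 \theta=-\frac{\ip{\bar q}{w}}{\sqrt\beta},\quad
 u=\frac{B_Q^\top w}{\sqrt\beta},\quad v=B_K^\top\bar q,\quad C=B_Q^\top B_K,\quad
 s^2=\|v\|^2+\|C\|_F^2,
\]
and let $\theta_x=\theta-\ip ux$ and $s_x=\|v+C^\top x\|$. Since
$\bar k-k_0=w/\sqrt\beta$, the logit of an ordinary key relative to the sink and
the logit of the sink are
\begin{equation}\label{eq:logit}
 z=\ip q{k-k_0}=-\theta_x+\ip{v+C^\top x}{y},\qquad
 \ip q{k_0}=(1-\beta)\theta_x.
\end{equation}
Computing $w^\top Sw$ and $\tr(B_K^\top SB_K)$ from both expressions in
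\eqref{eq:S} gives
\begin{equation}\label{eq:identities}
 \beta(\theta^2+\|u\|^2)=\|w\|^4+\|B_K^\top w\|^2,\qquad
 s^2=\|B_K^\top w\|^2+\|B_KB_K^\top\|_F^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}, Item~\ref{it:moment}]
By \eqref{eq:logit}, $\E z=-\theta$ and $\Var z=\|u\|^2+s^2$. By \eqref{eq:S},
both $\|\bar q\|^2$ and $\|w\|^2$ are at most $\|S\|_F$. Moreover,
\[
 \|S\|_F^2=w^\top Sw+\tr(B_K^\top SB_K)=\beta(\theta^2+\|u\|^2)+s^2
 \le\beta\theta^2+\Var z.
\]
Substitute this into $\cos(\bar q,\bar k)=-\sqrt\beta\,\theta/(\|\bar q\|\|w\|)$.
\end{proof}

For Item~\ref{it:sink}, the sink has to compete with the largest of $n$
background logits, which forces $s=O(\theta/\sqrt\ell)$. By
\eqref{eq:identities}, $S$ is then nearly of rank one, and both means must lie
along its top eigenvector. For Item~\ref{it:small}, the relevant token has to
make up the deficit $\theta$ using features of correlation at most $\rho$. This
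forces squared norms of order $\theta/\rho$ or more. The full proofs are in
Appendix~\ref{app:stationary}.

\section{Training from a random initialization}

We bound the objective at the limit of gradient flow from above. We then prove a
matching lower bound whose slack measures the distance from the claimed
geometry.

\subsection{Upper bound}\label{sec:upper}

Consider any finite data set. An example consists of a query input $h$, at most
$n$ context inputs $h_j$ and a target $t$. The inputs are arbitrary vectors. Let
\[
 \kappa_m=\frac1m\sup_{\Pi}\Bigl(\E\max_{h'}\|\Pi h'\|^4\Bigr)^{1/2},
\]
where $\Pi$ ranges over orthogonal projections of rank at most $m$, and $h'$ over
all inputs of the example. For $O(1)$-sub-Gaussian inputs, however they depend on
each other, $\kappa_m=O(1+\ell/m)$ (Fact~\ref{fact:subg}). A head $W^*$ with
queries $q^*$ and keys $k_j^*$ has \emph{radius} $R_*$ given by
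$R_*^4=\E\max\{\|q^*\|^4,\max_j\|k^*_j\|^4\}$.

\begin{theorem}[No bad local minima]\label{thm:landscape}
Let $W$ be a head of dimension $d$ with $\nabla F(W)=0$ and
$\nabla^2F(W)\succeq0$. Put $M=W_Q^\top W_K$, $G=-\nabla L(M)$ and
$T=\frac12\|W\|_F^2$. Then $\lambda T=\ip GM\le\log n$. For every head $W^*$ of any
dimension, with $M^*=W_Q^{*\top}W_K^*$ and radius $R_*$,
\begin{equation}\label{eq:landscape}
 \ip G{M^*}\le\frac\lambda2\|W^*\|_F^2+\delta R_*^2
 \quad\text{and}\quad
 F(W)\le F(W^*)+\delta R_*^2,
 \qquad\text{where }\delta=\frac{4\kappa_{\lceil d/2\rceil}\log n}{\lambda d}.
\end{equation}
Gradient flow converges to such a $W$ from almost every initialization.
\end{theorem}

\begin{proof}
Let $z_j=\ip q{k_j}$. We have $G=\E[h(h_t-\sum_jp_jh_j)^\top]$. Equation
\eqref{eq:stationary} holds for arbitrary inputs. It gives
$W_QW_Q^\top=W_KW_K^\top=:S$, with $\tr S=T$, and
\[
 \lambda T=\ip GM=\E\Bigl[z_t-\sum_jp_jz_j\Bigr]
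 =\E\Bigl[\log p_t+\sum_jp_j\log\frac1{p_j}\Bigr]\le\log n.
\]

Let $m=\lceil d/2\rceil$. Take orthonormal eigenvectors for the $m$ smallest
eigenvalues of $S$, and let $E$ project onto their span. These eigenvalues are at
most $2T/d$. Hence, if $\Pi_Q$ and $\Pi_K$ project onto the row spaces of $EW_Q$
and $EW_K$,
\begin{equation}\label{eq:spare}
 \|Eq\|^2\le\frac{2T}d\|\Pi_Qh\|^2,\qquad
 \|Ek_j\|^2\le\frac{2T}d\|\Pi_Kh_j\|^2.
\end{equation}
Let $e$ be one of these eigenvectors, and let $f_Q^\top,f_K^\top$ be corresponding
rows of $W_Q^*,W_K^*$. Along the line
$(W_Q+\tau ef_Q^\top,\,W_K+\tau ef_K^\top)$, the logits are
\[
 z_j+\tau\dot z_j+\tau^2\ip{f_Q}{h}\ip{f_K}{h_j},\qquad
 \dot z_j=\ip{f_Q}{h}\ip e{k_j}+\ip eq\ip{f_K}{h_j}.
\]
The second derivative of $F$ at $\tau=0$ equals
$\E\Var_{j\sim p}(\dot z_j)-2f_Q^\top Gf_K+\lambda(\|f_Q\|^2+\|f_K\|^2)$ and is
nonnegative. Bounding the variance by the second moment gives
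\[
 f_Q^\top Gf_K\le\frac\lambda2(\|f_Q\|^2+\|f_K\|^2)
 +\E\sum_jp_j\bigl(\ip{f_Q}{h}^2\ip e{k_j}^2+\ip eq^2\ip{f_K}{h_j}^2\bigr).
\]
Sum over the rows of $W^*$ and average over the $m$ choices of $e$:
\[
 \ip G{M^*}\le\frac\lambda2\|W^*\|_F^2
 +\frac1m\E\sum_jp_j\bigl(\|q^*\|^2\|Ek_j\|^2+\|Eq\|^2\|k^*_j\|^2\bigr).
\]
By \eqref{eq:spare} and Cauchy--Schwarz, the last term is at most
$4T\kappa_mR_*^2/d\le\delta R_*^2$. This is the first inequality in
\eqref{eq:landscape}. Since $L$ is convex in $M$,
\begin{equation}\label{eq:convex}
 L(M)+\ip GM\le L(M^*)+\ip G{M^*}.
\end{equation}
The left side is $F(W)$, which gives the second inequality. Finally, $F$ is
analytic and has compact sublevel sets, so Fact~\ref{fact:flow} gives the
statement about gradient flow.
\end{proof}

For sub-Gaussian inputs and fixed $\lambda$, we have $\delta=o(1)$ as soon as
$d=\omega(\log n)$, whatever the input dimension. Minkowski's inequality gives
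$R_*^2\le\kappa_1\|W^*\|_F^2\le2\kappa_1F(W^*)/\lambda$. So for
$d=\omega(\log^2n)$, every local minimum is within a factor $1+o(1)$ of every
head, with no restriction on the radius.

We now return to Theorem~\ref{thm:main}. From here on, $L$, $F$ and $G$ refer to
the task distribution, and $W$ is the limit of the flow on the training set.

\paragraph{Test heads.}
The first test head has dimension one, with $W_Q=-e_1^\top$ and
$W_K=\sqrt\beta\,(1,-\sigma,0)$. Its logit relative to the sink is
$-1/\sqrt\beta$ on every ordinary token. For a diffuse task, the second test head
has $q=U_xx/\sqrt r$ and $k=U_yy/\sqrt r$. Its logits are
$\zeta_j=\ip{U_xx}{U_yy_j}/r$ for $j\in[n]\cup\{*\}$, and zero on the sink. Both
heads have squared Frobenius norm $2$. Call their logit matrices $M_1$ and $M_2$.
Conditioning on $x$ and using Fact~\ref{fact:subg} and
Definition~\ref{def:task}, we get
\begin{equation}\label{eq:zeta}
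 \E\max_{j\in[n]}|\zeta_j|=O(\sqrt{\ell/r})=o(1),\qquad \E|\zeta_*-\rho|=o(1).
\end{equation}

\begin{lemma}[From the training set to the task]\label{lem:transfer}
With probability $1-o(1)$, we have $\ip GM=\lambda T\pm o(1)$ and
$\ip G{M_i}\le\lambda+o(1)$ for $i=1,2$.
\end{lemma}

This follows from Theorem~\ref{thm:landscape} and uniform convergence; see
Appendix~\ref{app:upper}.

\begin{corollary}[Upper bound]\label{cor:upper}
On this event, $\E p_0\ge3/4-\lambda-o(1)$. For a $\rho$-diffuse task,
$\E p_*\ge1-4\lambda/\rho-o(1)$ and
\[
 F(W)\le F^*+o(\ell),\qquad\text{where }F^*=\lambda(\sqrt\beta+\rho^{-1})\,\ell.
\]
\end{corollary}

\begin{proof}
The formula for $G$ and \eqref{eq:zeta} give
\[
 \ip G{M_1}=\frac{3/4-\E p_0}{\sqrt\beta},\qquad
 \ip G{M_2}=\frac\rho4(1-\E p_*)\pm o(1).
\]
This proves the first two claims. Let $M^*=\sqrt\beta\,\ell M_1+(\ell/\rho)M_2$.
Its logits relative to the sink are $-\ell+\ell\zeta_j/\rho$. If these were exactly
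$-\ell$ on the background and $0$ on the relevant token, the loss would be at most
$\log3$. The loss is $2$-Lipschitz in the maximum norm of the logits, so
$L(M^*)=o(\ell)$ by \eqref{eq:zeta}. Now apply \eqref{eq:convex} and
Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:any}]
Deleting the relevant token can only increase $p_0$. So on contexts without it,
$\Pr[p_0\ge n^{-1/4}]\ge11/16-o(1)>2/3$. For a Gaussian task, the head therefore
has a sink. It is stationary for the training loss, so Item~\ref{it:sink} of
Theorem~\ref{thm:stationary} applies.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Let $z_j$ and $z_*$ be the logits \eqref{eq:logit} of the background and relevant
tokens. Define
\[
 A=\log\sum_{j=1}^ne^{z_j},\qquad \eta=\E A-\ell+\theta,\qquad
 \alpha=\frac{\|B_Q\|_F^2+\|B_K\|_F^2}2,\qquad \gamma=\E\ip{B_Qx}{B_Ky_*}.
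\]
Jensen's inequality gives $A\ge\ell+\frac1n\sum_jz_j$, so $\eta\ge0$. Also
$\E z_*=\gamma-\theta$. If $\|\E xy_*^\top\|_{\rm op}\le\rho$, then
\begin{equation}\label{eq:gamma}
 \gamma\le\rho\|B_Q\|_F\|B_K\|_F\le\rho\alpha.
\end{equation}

\begin{lemma}[Lower bound]\label{lem:lower}
Consider a $\rho$-diffuse task with $16\lambda\le\rho\le1$. Every head satisfying
the identities of Lemma~\ref{lem:balance} has
\[
 \frac{F(W)-F^*}{\lambda}\ge(\sqrt\beta+\rho^{-1})\eta+\sqrt\beta\,\E|A|
 +\frac{\E|A-z_*|}{\rho}+\Bigl(\alpha-\frac\gamma\rho\Bigr)
 +\frac{\|\bar q+w\|^2}2,
\]
and all five terms on the right are nonnegative.
\end{lemma}

\begin{proof}
Write $X_+=\max\{X,0\}$. The loss is at least $A_+$ when the target is the sink,
and at least $(A-z_*)_+$ otherwise. Thus
$L\ge\frac34\E A_++\frac14\E(A-z_*)_+$. For the penalty, \eqref{eq:S} gives
\[
 T=\frac{\|\bar q+w\|^2}2+\sqrt\beta\,\theta+\frac\gamma\rho
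 +\Bigl(\alpha-\frac\gamma\rho\Bigr),
\]
and the definitions give
\begin{equation}\label{eq:thetagamma}
 \theta=\ell+\eta-\E A,\qquad \gamma=\ell+\eta-\E(A-z_*).
\end{equation}
Substitute these into $F=L+\lambda T$. It remains to use $cX_+-c'X\ge c'|X|$, valid
for $c\ge2c'\ge0$. We apply it to $X=A$ with $(c,c')=(3/4,\lambda\sqrt\beta)$, and
to $X=A-z_*$ with $(c,c')=(1/4,\lambda/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:diffuse}]
The bound on $\E p_*$ is in Corollary~\ref{cor:upper}. By the same corollary, each
of the five terms in Lemma~\ref{lem:lower} is $o(\ell)$. Then
\eqref{eq:thetagamma} gives $\theta,\gamma=\ell\pm o(\ell)$, and hence
$\alpha=\ell/\rho\pm o(\ell)$.

\emph{Means and norms.} We have $\|\bar q+w\|^2=o(\ell)$ and
$\ip{\bar q}w=-\sqrt\beta\,\theta$. So $\|\bar q\|^2$ and $\|w\|^2$ both equal
$(\sqrt\beta\pm o(1))\ell$, and $\cos(\bar q,\bar k)=-1+o(1)$. The formulas for the
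norms follow from $r_q^2=T$ and $r_k^2=T-(1-\beta)\|w\|^2$. In particular,
$R^2=(\Lambda\pm o(1))\ell$.

\emph{Inner products.} First, $\E|z_*|\le\E|A|+\E|A-z_*|=o(\ell)$. Next, by
concavity of the logarithm,
\[
 \frac1n\sum_j(z_j+\ell)_+\le\frac1n\sum_j\log(1+ne^{z_j})\le\log(1+e^A)\le1+|A|.
\]
Together with $\E(z_J+\ell)=\ell-\theta=o(\ell)$, this gives
$\E|z_J+\ell|=o(\ell)$. Since $\theta_x=-\E[z_J\mid x]$, also
$\E|\theta_x-\ell|=o(\ell)$. By \eqref{eq:logit},
$\ip qk=z+(1-\beta)\theta_x$. Hence $\ip q{k_J}/\ell\to-\beta$ and
$\ip q{k_*}/\ell\to1-\beta$ in $L^1$.
\end{proof}

For Item~\ref{it:all}, the bound $\eta=o(\ell)$ forces $s^2=o(\ell)$, which is
small enough for a union bound over all keys. The same fact shows that the
assumption on $d$ is necessary. Both proofs are in Appendix~\ref{app:lower}.

\begin{corollary}[The dimension threshold is sharp]\label{cor:sharp}
In the setting of Item~\ref{it:all}, some head of radius $O(\sqrt\ell)$ has
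objective $F^*+o(\ell)$. If $d=O(\log n)$, then every head of dimension $d$ has
objective at least $F^*+\Omega(\ell)$.
\end{corollary}

\section{Open Problems}
\begin{itemize}
\item Rotary embeddings and query/key normalization break the symmetries behind
 Lemma~\ref{lem:balance}. Do they explain why the measured cosine between the
 means is about $-0.65$ in some models and near zero in others?
\item Does Theorem~\ref{thm:main} hold when the values and earlier layers are
 trained as well? Theorem~\ref{thm:stationary} still applies there, but the loss
 is no longer convex in the logits.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations.
 arXiv:0812.1869, 2008.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for
 polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
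\bibitem{CFI1} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova,
 B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{CFI2} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova,
 B. Prokhorov. Attention under bounded key--query similarity: space complexity and
 transformer anisotropy. arXiv:2610.35020, 2026.
\bibitem{CLPR} S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention
 scaling in long-context transformers. Preprint, 2025.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of
 disordered systems. \emph{Phys. Rev. B}, 1981.
\bibitem{Godey} N. Godey, \'E. de la Clergerie, B. Sagot. Anisotropy is inherent to
 self-attention in transformers. EACL, 2024.
\bibitem{Gu} X. Gu et al. When attention sink emerges in language models: an
 empirical view. ICLR, 2025.
\bibitem{Guo} T. Guo et al. Active-dormant attention heads: mechanistically
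 demystifying extreme-token phenomena in LLMs. Preprint, 2024.
\bibitem{Kobayashi} S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces
 low-rank attention layers. NeurIPS, 2024.
\bibitem{Kunin} D. Kunin et al. Neural mechanics: symmetry and broken conservation
 laws in deep learning dynamics. ICLR, 2021.
\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional
 by model selection. \emph{Ann. Statist.}, 2000.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan,
 B. Recht. First-order methods almost always avoid strict saddle points.
 \emph{Math. Program.}, 2019.
\bibitem{Levy} O. Levy, Y. Goldberg. Neural word embedding as implicit matrix
 factorization. NeurIPS, 2014.
\bibitem{LAK} E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets.
 arXiv:2605.05602, 2026.
\bibitem{Loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction
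 analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem{Saap} P.-E. Mazar\'e et al. Inference-time sparse attention with asymmetric
 indexing. Preprint, 2025.
\bibitem{Mei} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for
 synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
\bibitem{Mimno} D. Mimno, L. Thompson. The strange geometry of skip-gram with
 negative sampling. EMNLP, 2017.
\bibitem{RanMilo} Y. Ran-Milo. Attention sinks are provably necessary in softmax
 transformers: evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.
\bibitem{Tarzanagh} D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers
 as support vector machines. arXiv:2308.16898, 2023.
\bibitem{Varre} A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax
 outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
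\bibitem{Xiao} G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming
 language models with attention sinks. ICLR, 2024.
\bibitem{Zhu} Z. Zhu et al. A geometric analysis of neural collapse with
 unconstrained features. NeurIPS, 2021.
\end{thebibliography}

\appendix
\section{Preliminaries}

\begin{fact}[Gradient flow]\label{fact:flow}
Let $F$ be real analytic with compact sublevel sets. Every trajectory of its
gradient flow converges to a stationary point. For almost every starting point,
the Hessian at the limit is positive semidefinite.
\end{fact}

Convergence is the theorem of \L ojasiewicz \cite{Loj}. For the second claim,
consider a $C^1$ map with everywhere invertible differential. By \cite{Lee}, the
points whose orbits converge to a fixed point with an eigenvalue of modulus greater
than one form a null set. Apply this to the time-one map of the flow, whose
differential at a stationary point is $e^{-\nabla^2F}$.

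\begin{fact}[Sub-Gaussian vectors \cite{Ver}]\label{fact:subg}
Let $y$ be $O(1)$-sub-Gaussian, meaning that $\ip fy$ has sub-Gaussian norm $O(1)$
for every unit vector $f$. For a projection $\Pi$ of rank at most $m$, we have
$\|\Pi y\|=O(\sqrt m+\tau)$ with probability $1-e^{-\tau^2}$. By a union bound,
any $O(n)$ such vectors satisfy $\E\max_j\|\Pi y_j\|^4=O((m+\ell)^2)$ and
$\E\max_j|\ip f{y_j}|=O(\|f\|\sqrt\ell)$ for every $f$.
\end{fact}

\begin{fact}[Gaussian quadratic forms]\label{fact:gauss}
Let $x,y$ be standard Gaussian vectors.
\begin{enumerate}[label=(\alph*)]
\item A Gaussian vector $Y$ with mean $\mu$ and covariance $\Gamma$ has
 $\Var\|Y\|^2=2\|\Gamma\|_F^2+4\mu^\top\Gamma\mu\le2\|\E YY^\top\|_F^2$.
\item If $(x,y)$ is jointly Gaussian, then
 $\Var\ip{v+C^\top x}{y}\le\|v\|^2+2\|C\|_F^2$.
\item For $\Gamma\succeq0$,
 $\Pr[y^\top\Gamma y<\tr\Gamma-2\|\Gamma\|_F\sqrt\tau]\le e^{-\tau}$ \cite{LM}.
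\item There is an absolute constant $c_1>0$ such that every nonnegative quadratic
 polynomial $P$ has $\Pr[P(x)\ge c_1^2\,\E P(x)]\ge19/20$ \cite{CW}.
\end{enumerate}
\end{fact}

Parts (a) and (b) follow from Wick's formula. The next lemma is a crude form of the
free energy estimate for the random energy model \cite{Derrida}.

\begin{lemma}\label{lem:rem}
Let $g_1,\dots,g_n$ be independent standard Gaussians. Put
$H(\tau)=\log\frac1n\sum_je^{\tau g_j}$ and
$\phi(\tau)=\min\{\tau^2,\tau\sqrt\ell\}$. For every $\tau\ge0$,
\[
 \Pr[H(\tau)\ge\phi(\tau)/8-1]\ge1-4n^{-3/4},\qquad
 \E H(\tau)\ge\phi(\tau)/10-2.
\]
\end{lemma}

\begin{proof}
Let $\tau_0=\sqrt\ell/2$. For $\tau\le\tau_0$, Chebyshev's inequality gives
$H(\tau)\ge\tau^2/2-\log2$ except with probability
$4e^{\tau^2}/n\le4n^{-3/4}$. For $\tau>\tau_0$, on the corresponding event for
$\tau_0$, the power mean inequality gives
$H(\tau)\ge(\tau/\tau_0)H(\tau_0)\ge\tau\tau_0/4=\tau\sqrt\ell/8$. This proves the
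first claim. On the exceptional event, use $H(\tau)\ge-\tau|\frac1n\sum_jg_j|$. This
gives $\E H(\tau)\ge(1-4n^{-3/4})\phi(\tau)/8-1-\tau/\sqrt n$. The second claim
follows since $\tau\le\phi(\tau)+1$.
\end{proof}

\section{Proofs from Section~\ref{sec:stationary}}\label{app:stationary}

For Gaussian contents, \eqref{eq:logit} lets us write
\begin{equation}\label{eq:gaussian}
 z_j=-\theta_x+s_xg_j,\qquad A=\log\sum_{j=1}^ne^{z_j}=\ell-\theta_x+H(s_x),
\end{equation}
where the $g_j$ are independent standard Gaussians, independent of $x$. We have
$\E s_x^2=s^2$, and $\max_j|g_j|\le2\sqrt\ell$ with probability $1-o(1)$. Let
$\Pi_w$ project onto the orthogonal complement of $w$. By \eqref{eq:S} and
\eqref{eq:identities},
\begin{equation}\label{eq:perp}
 \Pi_wS\Pi_w=\Pi_wB_KB_K^\top\Pi_w,\qquad
 \|\Pi_wS\Pi_w\|_F\le\|B_KB_K^\top\|_F\le s.
\end{equation}

\begin{lemma}[Norms]\label{lem:norms}
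Consider a head satisfying the identities of Lemma~\ref{lem:balance}, and a query
$q$ and key $k$ with standard Gaussian contents. Then $\Var\|k\|^2\le4s^2$, and
$\|k\|^2\ge\E\|k\|^2-7s\sqrt\ell$ with probability at least $1-2n^{-2}$. Moreover,
$\|\Pi_wq\|^2$ has variance at most $2s^2$ and mean within $s$ of $\|B_K\|_F^2$.
\end{lemma}

\begin{proof}
We have $\|k\|^2=\|\bar k\|^2+2\ip{B_K^\top\bar k}{y}+y^\top B_K^\top B_Ky$. By
\eqref{eq:identities}, $\|B_K^\top\bar k\|^2+\|B_K^\top B_K\|_F^2\le s^2$. The
variance bound is Fact~\ref{fact:gauss}(a). The linear term is at least
$-4s\sqrt\ell$ except with probability $n^{-2}$. For the quadratic term, apply
Fact~\ref{fact:gauss}(c) with $\tau=2\ell$. Finally, $\Pi_wq$ has second moment
matrix $\Pi_wS\Pi_w$, so the last claims follow from \eqref{eq:perp} and
Fact~\ref{fact:gauss}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}, Item~\ref{it:sink}]
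Since $p_0=1/(1+e^A)$, the sink assumption gives $A\le\ell/4$ with probability at
least $2/3$. Combine this with \eqref{eq:gaussian}, Lemma~\ref{lem:rem}, and
Fact~\ref{fact:gauss}(d) applied to $s_x^2$. With probability at least
$2/3-1/20-o(1)>0.6$,
\[
 \theta_x\ge3\ell/4-1+\phi(c_1s)/8.
\]
The variable $\theta_x$ is Gaussian with mean $\theta$ and standard deviation
$\|u\|$. The $0.6$ quantile of a standard Gaussian exceeds $1/4$. Therefore
$\theta\ge3\ell/4-1+\phi(c_1s)/8+\|u\|/4$, which yields
\begin{equation}\label{eq:sinkbounds}
 \theta\ge3\ell/4-1,\qquad \|u\|\le4\theta,\qquad
 s=O\bigl(\max\{\sqrt\theta,\theta/\sqrt\ell\}\bigr)=O(\theta/\sqrt\ell).
\end{equation}
By \eqref{eq:identities}, $\|w\|^2\le5\theta$. Hence
$\|\bar q\|^2\ge\ip{\bar q}w^2/\|w\|^2\ge\beta\theta/5$. On the other hand,
$\bar q\bar q^\top\preceq S$ and \eqref{eq:perp} give $\|\Pi_w\bar q\|^2\le s$. The
squared sine of the angle between $\bar q$ and $w$ is thus at most
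$5s/(\beta\theta)=O(\ell^{-1/2})$. The angle is obtuse because $\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}, Item~\ref{it:small}]
Let $\xi=\ip{v+C^\top x}{y_*}$, so that $z_*=\xi-\theta_x$. The mean of $\xi$ is
$\gamma$, and its variance is at most $2s^2$ by Fact~\ref{fact:gauss}(b). Since
$p_*\le e^{z_*}$, retrieval gives $\xi\ge\theta_x-\ell/4$ with probability at least
$2/3$. Also $\Pr[\theta_x\ge\theta]\ge1/2$, so
$\Pr[\xi\ge\theta-\ell/4]\ge1/6$. Chebyshev's inequality and
\eqref{eq:sinkbounds} give $\gamma\ge\theta-\ell/4-4s\ge\theta/2$. With
\eqref{eq:gamma} and $\alpha\le T$, we obtain
\[
 \theta/2\le\gamma\le\rho T.
\]

We may assume that $\rho$ is below a small constant, since otherwise the claim is
trivial. We have $\E\|k\|^2\ge\|B_K\|_F^2=T-\|w\|^2\ge T-5\theta$. By
Lemma~\ref{lem:norms} and \eqref{eq:sinkbounds}, with probability $1-o(1)$ the
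query and all $n+1$ keys have squared norm at least $T-O(\theta)\ge T/2$.

By Chebyshev's and Markov's inequalities, with probability at least $0.995$ we have
$|\theta_x|=O(\theta)$, $s_x=O(s)$ and $|\xi|\le\gamma+O(s)$. When also
$\max_j|g_j|\le2\sqrt\ell$, the inner products $\ip q{k_j}=-\beta\theta_x+s_xg_j$
and $\ip q{k_*}=-\beta\theta_x+\xi$ all have magnitude
$O(\theta+\gamma)=O(\rho T)$. Dividing by the norms finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Hats denote averages over the training set. Let $Z\ge1$ be the largest norm of an
input in an example. Consider two families of functions of an example: the entries
of $h(h_t-\sum_jp_jh_j)^\top$, indexed by matrices $M$ with
$\|M\|_F\le\log(n+2)/\lambda$, and $\max_{h'}\|\Pi h'\|^4$, indexed by orthogonal
projections $\Pi$. Each function is bounded by $2Z^4$ and is $4Z^4$-Lipschitz in
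its index.

Replace each function by zero when $Z>N^{1/20}$. For $c_0$ large,
Fact~\ref{fact:subg} gives $\Pr[Z>N^{1/20}]\le\exp(-N^{1/11})$. So the replacement
changes every expectation by at most $1/N$, and with probability $1-o(1)$ it
affects no training example. Both index sets have $1/N$-nets of size $N^{O(D^2)}$.
By Hoeffding's inequality, the empirical mean at a given net point deviates by more
than $N^{-1/10}$ with probability $\exp(-\Omega(N^{2/5}))$. Hence, for $c_0$ large,
with probability $1-o(1)$ all empirical means are accurate to $O(N^{-1/10})$. In
particular, $\|\widehat G-G\|_F\le1/n$ for all the matrices $M$ above, and
$\widehat\kappa_m=O(1+\ell/m)$ for all $m$.

Apply Theorem~\ref{thm:landscape} to the training set, whose contexts have at most
$n+2$ tokens. The limit has $\|M\|_F\le T\le\log(n+2)/\lambda$ and
$\ip{\widehat G}M=\lambda T$. Also $\delta=O(\ell/d)=o(1)$. The first test head has
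radius $O(1)$, and the second has $R_*^2\le2\widehat\kappa_r=O(1)$. So
\eqref{eq:landscape} gives $\ip{\widehat G}{M_i}\le\lambda+o(1)$. Since
$\|M_i\|_F\le1$, replacing $\widehat G$ by $G$ changes each of these three inner
products by $O(\ell/n)$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:all}]
By \eqref{eq:gaussian}, Lemma~\ref{lem:rem} and Fact~\ref{fact:gauss}(d),
\[
 \eta=\E H(s_x)\ge\frac{19}{200}\,\phi(c_1s)-2.
\]
As $\eta=o(\ell)$, it follows that $s^2=o(\ell)$. The following statements each
hold with probability $1-o(1)$.

First, $s_x\max_j|g_j|=o(\ell)$, and $\theta_x=(1\pm o(1))\ell$ by the proof of
Item~\ref{it:diffuse}. Hence for all $j\in[n]$,
\[
 \ip q{k_j}=-\beta\theta_x+s_xg_j=(-\beta\pm o(1))\ell=(a\pm o(1))R^2.
\]
Item~\ref{it:diffuse} gives $\ip q{k_*}=(b\pm o(1))R^2$.

Second, Lemma~\ref{lem:norms} and a union bound give $\|k\|^2\ge r_k^2-o(\ell)$ for
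all ordinary keys. By the variance bound, any one key has
$\|k\|^2\le r_k^2+o(\ell)$ with probability $1-o(1)$. By Markov's inequality, this
upper bound holds for $k_*$ and for all but $o(n)$ background keys.

Third, $\ip qw=-\sqrt\beta\,\theta_x$ and $\|w\|^2=(\sqrt\beta\pm o(1))\ell$. With
Lemma~\ref{lem:norms}, this gives
\[
 \|q\|^2=\frac{\beta\theta_x^2}{\|w\|^2}+\|\Pi_wq\|^2
 =\|w\|^2+\|B_K\|_F^2\pm o(\ell)=r_q^2\pm o(\ell).
\]
Since $a<0<b$, the bounds on the cosines follow.

For the sink, $k_0=-\sigma^2\sqrt\beta\,w$. The same estimates give
\[
 \cos(q,k_0)=\Bigl(1+\frac1{\rho\sqrt\beta}\Bigr)^{-1/2}\pm o(1),\qquad
 \|k_0\|^2=(\sigma^4\beta^{3/2}\pm o(1))\,\ell,
\]
which are the claims made after Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Multiply the two test heads by $\beta^{1/4}\sqrt\ell$ and $\sqrt{\ell/\rho}$,
respectively, and stack them. The resulting head has radius $O(\sqrt\ell)$ and
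penalty $F^*$. Its logit matrix is the matrix $M^*$ in the proof of
Corollary~\ref{cor:upper}, so its loss is $o(\ell)$.

Now let $d=O(\ell)$, and let $W$ minimize $F$ among heads of dimension $d$. It is
stationary, so Lemma~\ref{lem:lower} applies. Suppose $F(W)\le F^*+o(\ell)$ along a
subsequence. The proofs of Items~\ref{it:diffuse} and~\ref{it:all} then give
$\gamma=(1\pm o(1))\ell$ and $s^2=o(\ell)$. But $C$ has rank at most $d$, so its
nuclear norm is at most $\sqrt d\,s$. Therefore
$\gamma=\ip C{\E xy_*^\top}\le\rho\sqrt d\,s=o(\ell)$, a contradiction.
\end{proof}

\end{document}
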